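# Sharing Rewards Without Extra Queries: The Three Budgets of Multiple Policy Evaluation in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating $K$ policies in a linear contextual bandit consumes context draws, policy queries and reward observations. The PRISMA algorithm of Dragazis, Chen and Pacchiano replaces the factor $K$ in the reward cost by a design value $\rho^\star$, but its query bound is $\rho^\star$ times that of plain Monte Carlo. We ask whether this exchange is necessary.

It is nearly necessary for algorithms that plan on shared contexts and then commit to a mixture. In general it is not. We give an algorithm that, when $\beta\le LS$, makes $O(KL^2S^2\log(K/\delta)/\varepsilon^2)$ queries, which is optimal up to a constant. With $\rho=1\vee\rho^\star$, it observes

$$\widetilde O\left(\frac{\beta^2\rho}{\varepsilon^2}+\min\left\{\frac{L^2S^2\rho}{\varepsilon^2},\ \frac{LS\sqrt{K\rho}}{\varepsilon},\ d\right\}\right)$$

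rewards, which is minimax optimal up to logarithms. Here $d$ is the dimension, and $L$, $S$ and $\beta$ bound the features, the parameter and the noise. In high dimension we determine all achievable triples of budgets up to logarithms. They form a union of two orthants.

## 1 Introduction

Candidate policies for a contextual bandit are often large pretrained models. Comparing them on a new population has three costs: recruiting individuals, running a model to obtain a recommendation, and carrying out a recommendation to see its outcome.

Dann et al. [1] and Chen et al. [2] showed how to share outcomes across policies in tabular models. Dragazis, Chen and Pacchiano [3] treated linear rewards and accounted for the three costs separately. Their algorithm, PRISMA, runs all $K$ policies on each of about $\rho^\star/\varepsilon^2$ contexts, estimates $K$ second-moment matrices, and then chooses a sampling mixture. Since $\rho^\star$ can be of order $K$, the number of model calls can be quadratic in $K$. This suggests a question:

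> *Must the rewards saved by a shared design be paid for with policy queries? Which combinations of the three budgets suffice?*

We show that no payment is needed, and that the reward cost can be lowered at the same time. The table omits logarithms and uses $\sigma=LS$ and $\rho=1\vee\rho^\star$.

| | Contexts | Queries | Rewards |
|---|---|---|---|
| Monte Carlo | $K(\sigma^2+\beta^2)/\varepsilon^2$ | $K(\sigma^2+\beta^2)/\varepsilon^2$ | $K(\sigma^2+\beta^2)/\varepsilon^2$ |
| PRISMA | $\rho(\sigma^2+\beta^2)/\varepsilon^2$ | $\rho(K\sigma^2+\beta^2)/\varepsilon^2$ | $\rho(\sigma^2+\beta^2)/\varepsilon^2$ |
| Theorem 1 | $\rho(\sigma^2+\beta^2)/\varepsilon^2$ | $(K\sigma^2+\rho\beta^2)/\varepsilon^2$ | $\frac{\rho\beta^2}{\varepsilon^2}+\min\{\frac{\rho\sigma^2}{\varepsilon^2},\frac{\sigma\sqrt{K\rho}}{\varepsilon},d\}$ |

Theorem 2 gives matching lower bounds for queries and rewards, and Corollary 1 describes the trade-off among all three budgets. Theorem 3 shows that a sharper analysis of PRISMA could not give our guarantee.

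The main difficulty is that about $1/\varepsilon^2$ queries per policy cannot estimate second moments at the scale the design problem requires. We avoid estimating them. Rare features matter only in a few directions at a time, and the target policies themselves can cover those directions. Appendices A and B contain an overview and related work.

## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\preceq$ for the positive semidefinite order, and $\lesssim$ for an inequality up to a universal constant. Vector norms are Euclidean.

Contexts are drawn independently from an unknown distribution. Executing action $a$ in context $x$ yields $R=\phi(x,a)^\top\theta^\star+\eta$, where $\phi(x,a)\in\mathbb R^d$ is known. Given $(x,a)$, the noise is independent of the past, has mean zero, and satisfies $|\eta|\le\beta$ for a known $\beta>0$. For target policies $\pi_1,\dots,\pi_K$ and a distribution $\mu$ on $[K]$, let

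$$v_k=\mathbb E_{\pi_k}\phi,\qquad V_k=v_k^\top\theta^\star,\qquad \Sigma_k=\mathbb E_{\pi_k}\phi\phi^\top,\qquad\Sigma_\mu=\sum_k\mu_k\Sigma_k .$$

A learner is *correct* if $\max_k|\hat V_k-V_k|\le\varepsilon$ with probability at least $1-\delta$. It has three operations:

- It can **draw** a context. We write $N$ for the number of draws.
- It can **query** a policy on a drawn context, which returns a sampled action. We write $Q$ for the number of queries. Policies are accessible only in this way.
- It can **execute** at most one returned action per draw and observe the reward. We write $M$ for the number of rewards, so $M\le\min\{N,Q\}$.

The learner may see an action before deciding whether to execute it. Our algorithms decide immediately and without looking at past rewards. Theorem 2 also covers learners that store contexts and adapt to rewards.

**Assumption 1.** $\|\phi(x,a)\|\le L$ and $\|\theta^\star\|\le S$ for known $L,S>0$.

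From now on we rescale so that $L=S=1$. To undo this, replace $\varepsilon$ and $\beta$ by $\varepsilon/(LS)$ and $\beta/(LS)$.

The design value is

$$\rho^\star=\min\{\rho\ge0:\ \text{some }\mu\text{ satisfies }v_kv_k^\top\preceq\rho\,\Sigma_\mu\text{ for all }k\},$$

and $\mu^\star$ denotes an optimal mixture. The uniform mixture shows that $\rho^\star\le K$. Under the *coverage* assumption of [3], that every $\Sigma_k\succ0$, this equals their $\min_\mu\max_kv_k^\top\Sigma_\mu^{-1}v_k$. Our upper bounds do not need coverage, and our lower bounds hold with it.

For $\varepsilon,\delta\in(0,1)$ we fix

$$\ell=\lceil\log(16K/\delta)\rceil,\quad\tau=\varepsilon/4,\quad\nu=\lceil\beta^2\rceil,\quad\gamma=\frac1{4\ell\nu},\quad T=\lceil2^{13}\ell/\tau^2\rceil .$$

## 3 Planning Phase

We query all $K$ policies on two independent batches of $T$ contexts. The first batch gives empirical means $\hat v_k$. The second gives *probes*: $\psi_{t,k}$ is the feature returned by policy $k$ on context $t$. Every later context receives a single query.

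The goal is to produce features $\phi_1,\dots,\phi_n$ and weights $a_{k,i}$ such that, for all $k$,

$$\Big\|\hat v_k-\sum_ia_{k,i}\phi_i\Big\|\le\tau,\qquad\sum_ia_{k,i}^2\le\frac{\tau^2}{2\ell\nu}.\tag{1}$$

We keep a residual vector $u_k$ for each policy. Given priorities $\alpha$, the usefulness of a feature $\phi$ is its score $\phi^\top W\phi$, where $W=\sum_k\alpha_ku_ku_k^\top$. A policy's mean score may come from events too rare for $T$ probes to detect. The next lemma lets us clip the score, provided that we also sample from $\alpha$.

**Lemma 1.** *Let $\alpha$ be a distribution on $[K]$, let $\|u_k\|\le1$ for all $k$, and let $W=\sum_k\alpha_ku_ku_k^\top$. For every $r\ge1\vee\rho^\star$,*

$$\sum_k\alpha_k|v_k^\top u_k|\le\sqrt{r\operatorname{tr}(W\Sigma_\alpha)}+\sqrt{\mathbb E_{\mu^\star}\min\{1,\,r\,\phi^\top W\phi\}}.$$

See Appendix C.1 for the proof.

A **stage** with integer parameter $r$ has $T$ blocks of $b=2r\nu$ steps. Put $n=bT$ and $h=1/(\tau n)$. Start with $u_k=0$, $E_k=0$ and $\mu_1$ uniform. Step $i$, in block $t$, is as follows.

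1. Set $\alpha_{i,k}\propto\exp(8\ell E_k)$ and $W_i=\sum_k\alpha_{i,k}u_ku_k^\top$.
2. Draw a fresh context and query one policy sampled from $(\alpha_i+\mu_t)/2$. Call the resulting feature $\phi_i$.
3. For every $k$, set $s_{k,i}=\phi_i^\top u_k$ and $a_{k,i}=\tau\gamma s_{k,i}$, and update
$$u_k\leftarrow u_k-\gamma s_{k,i}\phi_i+h\hat v_k,\qquad E_k\leftarrow\|u_k\|^2+\frac\gamma2\sum_{j\le i}s_{k,j}^2 .$$
4. Abort the stage if $\max_kE_k>1$.

At the end of block $t$, set

$$G_{t,k}=\frac1b\sum_{i\in\text{block }t}\min\{1,\,r\,\psi_{t,k}^\top W_i\psi_{t,k}\},\qquad\mu_{t+1,k}\propto\mu_{t,k}e^{G_{t,k}}.$$

After $n$ steps we have $\tau u_k=\hat v_k-\sum_ia_{k,i}\phi_i$. Hence every completed stage satisfies (1), whatever the value of $r$.

**Lemma 2.** *Fix a first batch with $\|\hat v_k-v_k\|\le\tau/32$ for all $k$. A stage with $r\ge1\vee\rho^\star$ completes with probability at least $1-3e^{-\ell}$.*

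See Appendix C.2 for the proof.

## 4 Sampling Phase

Executing every action in a stage and returning $\sum_ia_{k,i}R_i$ would already give our query bound together with PRISMA's reward bound. When the noise is small, we can instead predict most of these rewards.

Fix $\lambda\in(0,1]$ and set

$$p_i=\min\Big\{1,\ 64\beta^2+\frac{8\sqrt\lambda}{\tau}\max_k|a_{k,i}|\Big\}.$$

A **sampler** starts from $B_0=\lambda I$ and $\hat\theta_0=0$. Step $i$ is *forced* if $\phi_i^\top B_{i-1}^{-1}\phi_i>1$. Let $q_i=1$ on forced steps and $q_i=p_i$ otherwise. The sampler tosses a coin $\xi_i\sim\mathrm{Bernoulli}(q_i)$, requests $R_i$ if $\xi_i=1$, and sets

$$B_i=B_{i-1}+\xi_i\phi_i\phi_i^\top,\qquad\hat\theta_i=B_i^{-1}\sum_{j\le i}\xi_jR_j\phi_j .$$

Its estimate for policy $k$ is

$$\tilde V_k=\sum_ia_{k,i}\Big[\phi_i^\top\hat\theta_{i-1}+\frac{\xi_i}{q_i}\big(R_i-\phi_i^\top\hat\theta_{i-1}\big)\Big].$$

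We run $J=8\ell+1$ samplers with independent coins. An action is executed once if any sampler requests it. The output $\hat V_k$ is the median of the $J$ estimates.

**Lemma 3.** *Fix $n$ context–action pairs and weights satisfying the second inequality in (1). For each $k$, with probability at least $1-3e^{-\ell}$,*

$$\Big|\hat V_k-\sum_ia_{k,i}\phi_i^\top\theta^\star\Big|\le\tfrac52\tau .$$

*Moreover, $\sum_ip_i\le64\beta^2n+8\sqrt{\lambda Kn/(2\ell\nu)}$. Each sampler has $O(d\log(2/\lambda))$ forced steps, and none if $\lambda=1$.*

See Appendix D for the proof.

## 5 Algorithm and Guarantees

**Algorithm 1.**

1. Collect the two shared batches.
2. For $r=1,2,4,\dots$ with $r<2K$, run a stage, reusing these batches.
3. Within each stage, pass every step that does not abort to $J$ newly initialized samplers with $\lambda=\min\{1,d^2\varepsilon^2/(Kr)\}$.
4. Stop at the first completed stage and return its estimates. If no stage completes, return zeros.

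**Theorem 1.** *Let $\rho=1\vee\rho^\star$, which the algorithm need not know. With probability at least $1-\delta$, Algorithm 1 achieves $\max_k|\hat V_k-V_k|\le\varepsilon$ and uses*

$$N\lesssim\frac{(1+\beta^2)\rho\,\ell}{\varepsilon^2},\qquad Q\lesssim\frac{(K+\beta^2\rho)\,\ell}{\varepsilon^2},$$

$$M\lesssim\frac{\beta^2\rho\,\ell^2}{\varepsilon^2}+\ell\min\Big\{\frac\rho{\varepsilon^2},\ \frac{\sqrt{K\rho}}\varepsilon,\ d\log^2\frac{2K}\varepsilon\Big\}.$$

To state the trade-off, define the shared and separate reward costs

$$M_{\rm sh}=\frac{\beta^2\rho}{\varepsilon^2}+\min\Big\{\frac\rho{\varepsilon^2},\frac{\sqrt{K\rho}}\varepsilon,d\Big\},\qquad M_{\rm sep}=K\Big(\frac{\beta^2}{\varepsilon^2}+\frac1\varepsilon\Big).$$

**Proposition 1.** *There is an algorithm that shares no rewards between policies and, with probability at least $1-\delta$, achieves accuracy $\varepsilon$ using*

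$$N\lesssim\ell^2(\varepsilon^{-2}+M_{\rm sep}),\qquad Q\lesssim\ell^2(K\varepsilon^{-2}+M_{\rm sep}),\qquad M\lesssim\ell^2M_{\rm sep}.$$

Let $\mathcal C(K,d,\rho)$ be the class of instances that satisfy coverage and have at most $K$ policies, dimension at most $d$, and $\rho^\star\le\rho$. In the remaining statements, $N$, $Q$ and $M$ are deterministic budgets with $M\le\min\{N,Q\}$.

**Theorem 2.** *Let $2\le\rho\le\min\{K,d\}$, $\varepsilon\le1/100$ and $\delta\le1/4$. Every learner that is correct on $\mathcal C(K,d,\rho)$ satisfies:*

*(a) $Q\gtrsim K\log(K/\delta)/\varepsilon^2$ and $N\gtrsim1/\varepsilon^2$;*

*(b) $M\gtrsim M_{\rm sh}$;*

*(c) if $d\ge K/\varepsilon$, then $N\gtrsim\rho/\varepsilon^2$ or $M\gtrsim M_{\rm sep}$.*

Thus Algorithm 1 is query-optimal up to a constant whenever $\beta^2\rho\lesssim K$. Stopping our two algorithms when they reach their budgets gives the following description.

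**Corollary 1.** *In the setting of Theorem 2, let $d\ge K/\varepsilon$. Up to factors $O(\ell^2)$, the budgets $(N,Q,M)$ suffice if and only if $Q\gtrsim K/\varepsilon^2$ and*

$$\big(N\gtrsim\rho/\varepsilon^2\ \text{ and }\ M\gtrsim M_{\rm sh}\big)\quad\text{or}\quad\big(N\gtrsim1/\varepsilon^2\ \text{ and }\ M\gtrsim M_{\rm sep}\big).$$

In the worst case, then, queries beyond $K/\varepsilon^2$ buy nothing. Contexts act as a threshold: below $\rho/\varepsilon^2$ sharing rewards does not help, and above it the full benefit is available.

Finally, call a learner *plan-then-deploy* if it queries every policy once on each of $T_0$ shared contexts, chooses a mixture from these data, and collects $M$ independent rewards under that mixture. Its final estimator is arbitrary and may use unlimited further reward-free data. PRISMA has this form.

**Theorem 3.** *Fix an integer $s\ge3$, and let $\beta=1$ and $\delta=1/4$. For all sufficiently large integers $\rho$ and all $\varepsilon\le1/\rho$, a plan-then-deploy learner that is correct on $\mathcal C(\rho^2,\rho^2,10\rho)$ has*

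$$T_0\ge\frac{\rho^{1-2/s}}{s\,\varepsilon^2}\qquad\text{or}\qquad M\gtrsim\frac{\rho^{1+1/(s^2+2s)}}{\varepsilon^2}.$$

Such a learner therefore needs $\rho^{1-o(1)}/\varepsilon^2$ queries per policy to come within logarithms of the optimal reward cost. Algorithm 1 averages $O(\log\rho/\varepsilon^2)$ on the same class. See Appendix E for the proofs.

## 6 Discussion

A shared design can be learned with the order of queries that plain Monte Carlo already spends. In general this requires queries to be allocated adaptively, but the allocation need not depend on rewards.

Dragazis et al. ask whether $\rho^\star$ measures the intrinsic difficulty of evaluation. In the minimax sense, our results show that it determines the cost of reward noise. The remaining cost also depends on $K$ and $d$, and can be far below $L^2S^2\rho^\star/\varepsilon^2$.

Our lower bounds are worst-case over a class, and they concern learners that execute actions proposed by target policies. We have not determined the logarithmic factors in the reward cost, or the context threshold when $d<K/\varepsilon$.

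## AI disclosure

This manuscript was written by an AI model. Its proofs have not been independently refereed.

# Appendix

## A Overview of our method

Each step adds a small multiple of $\hat v_k$ to the residual $u_k$, and the queried feature removes part of every residual. The amounts removed become the estimation weights.

Half of the queries go to policies with large residuals. The other half go to policies whose probes suggest that they reduce the residuals of others. Lemma 1 divides the work between them. The first half covers the at most $r$ directions in which $W$ exceeds $1/r$. In the remaining directions the score is at most $1/r$, so a number of probes independent of $r$ is enough to compete with $\mu^\star$.

The sampling phase favors steps on which some policy has a large weight. Cauchy–Schwarz bounds the total of these largest weights by $O(\sqrt{K\rho})$, which gives the middle term of the reward bound.

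## B Related work

The closest work is [3], from which we take the model, the three resources, $\rho^\star$ and the doubling search. Shared evaluation designs also appear in [1, 2, 4], and [5] allocates a sampling budget among logging policies. We know of no earlier bound that combines reward cost $\widetilde O(\rho^\star/\varepsilon^2)$ with query cost $\widetilde O(K/\varepsilon^2)$ in the linear model.

Ruan et al. [6] and Zanette et al. [7] learn designs from reward-free contexts for policy optimization, using a number of contexts polynomial in $d$. Camilleri et al. [8] characterize a trade-off between unlabeled and labeled samples for best-arm identification. None of these works charges for policy queries.

Several of our ingredients are standard:

- The updates of $\alpha$ and $\mu$ are exponential weights [10]. Using such dynamics to decide which distribution to sample is the theme of on-demand sampling [9].
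- The residual update is a constant-step least-mean-squares recursion [11].
- The sampler combines regression-augmented balancing weights [12] with sequential active inference [13]. For one noiseless integral, the rate $1/\varepsilon$ is the familiar gain from combining kernel approximation with Monte Carlo; see [14] for background.
- The lower bounds use change of measure as in [15]. Theorem 3 hides a support by matching low-order statistics, an idea from support-size estimation [16].

## C Planning phase

We use two standard concentration facts. Each inequality stated in them holds with probability at least $1-e^{-\ell}$.

**Fact A.** For independent vectors $Y_i$ in a Hilbert space with $\|Y_i\|\le c_i$,

$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\le2\sqrt{\ell\textstyle\sum_ic_i^2}.$$

Indeed, the norm has mean at most $(\sum_i c_i^2)^{1/2}$. Apply McDiarmid's inequality, and use $1+\sqrt{2\ell}\le2\sqrt\ell$ for $\ell\ge3$.

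**Fact B.** For adapted $Y_1,\dots,Y_n\in[0,1]$ with conditional means $\bar Y_i$,

$$\sum_iY_i\le2\sum_i\bar Y_i+\ell,\qquad\sum_i\bar Y_i\le2\sum_iY_i+2\ell .$$

These follow from Markov's inequality for exponential supermartingales and the bounds

$$e^x\le1+2x,\qquad e^{-x}\le1-x/2\qquad(0\le x\le1).\tag{2}$$

### C.1 Proof of Lemma 1

Let $P$ project onto the eigenvectors of $W$ with eigenvalue above $1/r$. Since $\operatorname{tr}W\le1$, its rank is at most $r$. Let $H$ equal $W^{-1/2}$ on the range of $P$ and zero on the orthogonal complement, so that $P=W^{1/2}H$. By Cauchy–Schwarz and $v_kv_k^\top\preceq\Sigma_k$,

$$\sum_k\alpha_k|v_k^\top Pu_k|\le\Big(\sum_k\alpha_kv_k^\top Wv_k\Big)^{1/2}\big(\operatorname{tr}HWH\big)^{1/2}\le\sqrt{r\operatorname{tr}(W\Sigma_\alpha)}.$$

Now put $z_k=(I-P)u_k$ and $W'=(I-P)W(I-P)$. Since $v_kv_k^\top\preceq r\Sigma_{\mu^\star}$,

$$\Big(\sum_k\alpha_k|v_k^\top z_k|\Big)^2\le r\sum_k\alpha_kz_k^\top\Sigma_{\mu^\star}z_k=\mathbb E_{\mu^\star}\big[r\,\phi^\top W'\phi\big].$$

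We have $W'\preceq W$ and $W'\preceq I/r$, so $r\phi^\top W'\phi\le\min\{1,r\phi^\top W\phi\}$. Adding the two bounds proves the lemma. ∎

### C.2 Proof of Lemma 2

Reveal the randomness in the order: steps of block 1, probes $\psi_{1,\cdot}$, steps of block 2, probes $\psi_{2,\cdot}$, and so on. If the stage aborts, set $W_i=0$ at all later steps, so that sums run over all $n$ steps. Define

$$Y_i=\phi_i^\top W_i\phi_i,\qquad C_i=\mathbb E_{\mu^\star}\min\{1,r\phi^\top W_i\phi\},\qquad Z=\sum_i\operatorname{tr}\big(W_i(\Sigma_{\alpha_i}+\Sigma_{\mu_{t(i)}})\big).$$

Here $t(i)$ is the block containing $i$, and the expectation in $C_i$ is over $\phi$ only. Every step that is performed starts with $\|u_k\|\le1$, so $Y_i\in[0,1]$.

**Concentration.** The conditional means of the $Y_i$ sum to $Z/2$. Fact B gives

$$\sum_iY_i\ge Z/4-\ell.\tag{3}$$

By (2), block $t$ increases $\log\sum_k\exp(\sum_{t'\le t}G_{t',k})$ by at most $2\langle\mu_t,G_t\rangle$. Hence

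$$\sum_t\langle\mu^\star,G_t\rangle\le\ell+2\sum_t\langle\mu_t,G_t\rangle.$$

Let $\bar G_t$ be the conditional mean of $G_t$ just before its probes are revealed. Two more applications of Fact B give

$$\frac1b\sum_iC_i=\sum_t\langle\mu^\star,\bar G_t\rangle\le4\sum_t\langle\mu_t,G_t\rangle+4\ell\le8\sum_t\langle\mu_t,\bar G_t\rangle+8\ell\le\frac{8rZ}b+8\ell.\tag{4}$$

The last inequality drops the clipping. We now work on the event that (3) and (4) hold, which has probability at least $1-3e^{-\ell}$.

**One step.** Let $u_k$ denote the residual before step $i$. Expanding the square shows that $E_k$ changes by at most

$$\big(-2\gamma+2\gamma^2+\tfrac\gamma2\big)s_{k,i}^2+2h\hat v_k^\top u_k+2h^2\ \le\ g_k-\tfrac\gamma2s_{k,i}^2,$$

where $g_k=2h(|v_k^\top u_k|+\tau/16)$. We used $\gamma\le1/2$, the hypothesis on $\hat v_k$, and $h\le\tau/(2^{14}\ell)$.

Both $8\ell g_k$ and $4\ell\gamma s_{k,i}^2$ lie in $[0,1]$. By (2), $e^{x-y}\le1+2x-y/2$ for $x,y\in[0,1]$. Therefore the potential $\Psi=\frac1{8\ell}\log\sum_ke^{8\ell E_k}$ increases by at most

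$$2\sum_k\alpha_{i,k}g_k-\frac\gamma4Y_i\ \le\ 4h\Big(\sqrt{r\operatorname{tr}(W_i\Sigma_{\alpha_i})}+\sqrt{C_i}\Big)+\frac{h\tau}4-\frac\gamma4Y_i,\tag{5}$$

where the inequality is Lemma 1.

**Summation.** By Cauchy–Schwarz and (4), the parenthesized terms in (5) sum to at most

$$\sqrt{nrZ}+\sqrt{n(8rZ+8b\ell)}\le4\sqrt{nrZ}+n\sqrt{8\ell/T}\le4\sqrt{nrZ}+n\tau/32.$$

Initially $\Psi\le1/8$. Using $hn\tau=1$ and (3), after the last step performed we have

$$\Psi\le\frac18+\frac18+\frac14+\frac{\gamma\ell}4+\Big(16h\sqrt{nrZ}-\frac{\gamma Z}{16}\Big).$$

Maximizing over $Z\ge0$ bounds the last term by $1024r/(\tau^2n\gamma)$. This is at most $1/4$, because $n\gamma=rT/(2\ell)\ge2^{12}r/\tau^2$. Also $\gamma\ell/4\le1/16$. Thus $\max_kE_k\le\Psi\le13/16$, so the stage did not abort. ∎

## D Sampling phase

### D.1 Proof of Lemma 3

Give every step a reward $R_i$, whether or not it is observed. The coins are independent of these rewards. Fix $k$, write $a_i=a_{k,i}$, and consider one sampler.

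**Decomposition.** The ridge formula gives

$$R_i-\phi_i^\top\hat\theta_{i-1}=e_i+\sum_{j\le i}c_{ij}\eta_j,$$

where

$$e_i=\lambda\phi_i^\top B_{i-1}^{-1}\theta^\star,\qquad c_{ii}=1,\qquad c_{ij}=-\xi_j\phi_i^\top B_{i-1}^{-1}\phi_j\quad(j<i).$$

These coefficients depend only on earlier coins. If $q_i<1$, then $\sum_jc_{ij}^2\le1+\phi_i^\top B_{i-1}^{-1}\phi_i\le2$.

The variables $D_i=a_i(\xi_i/q_i-1)$ are martingale differences with conditional variance at most $\mathbf 1\{q_i<1\}a_i^2/p_i$. We have

$$\tilde V_k-\sum_ia_iR_i=U_0+\sum_j\eta_jU_j,\qquad U_0=\sum_iD_ie_i,\quad U_j=\sum_{i\ge j}D_ic_{ij}.$$

View $U_0,\dots,U_n$ as fixed elements of the Hilbert space $L^2$ of functions of the coins.

**The signal term.** By the Sherman–Morrison formula, step $i$ decreases $\lambda^2\theta^{\star\top}B^{-1}\theta^\star$ by $\xi_ie_i^2/(1+\phi_i^\top B_{i-1}^{-1}\phi_i)$. This potential is nonnegative and starts at no more than $\lambda$. Hence $\sum_{i:q_i<1}\xi_ie_i^2\le2\lambda$.

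When $q_i<1$ we also have $(a_i/p_i)^2\le\tau^2/(64\lambda)$. It follows that

$$\|U_0\|_{L^2}^2\le\frac{\tau^2}{64\lambda}\,\mathbb E\sum_{i:q_i<1}p_ie_i^2=\frac{\tau^2}{64\lambda}\,\mathbb E\sum_{i:q_i<1}\xi_ie_i^2\le\frac{\tau^2}{32}.$$

**The noise term.** Whenever $p_i<1$ we have $p_i\ge64\beta^2$. Therefore

$$\sum_{j\ge1}\|U_j\|_{L^2}^2\le2\sum_{i:p_i<1}\frac{a_i^2}{p_i}\le\frac{\tau^2}{64\ell\beta^2}.$$

Apply Fact A twice. With probability at least $1-2e^{-\ell}$ over the noise,

$$\Big\|\sum_j\eta_jU_j\Big\|_{L^2}\le\frac\tau4\qquad\text{and}\qquad\Big|\sum_ia_i\eta_i\Big|\le\sqrt2\,\tau.$$

**The median.** Condition on such a noise vector. The samplers are now independent, and each has root mean square distance at most $\tau/2$ from $\sum_ia_iR_i$. Each is therefore within $\tau$ of this sum with probability at least $3/4$. By Hoeffding's inequality, so is their median, except with probability $e^{-J/8}\le e^{-\ell}$. Since $1+\sqrt2<5/2$, the accuracy claim follows.

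**Counting.** Cauchy–Schwarz gives

$$\sum_i\max_k|a_{k,i}|\le\Big(n\sum_{k,i}a_{k,i}^2\Big)^{1/2}\le\tau\sqrt{\frac{Kn}{2\ell\nu}},$$

which proves the bound on $\sum_ip_i$.

If $\lambda=1$, then $B_{i-1}\succeq I$ and no step is forced. In general, consider $\lambda I$ plus the outer products of the forced features alone. This matrix is at most $B_i$ at every step, so each forced step at least doubles its determinant. After $F$ forced steps, the trace bound gives $2^F\le(1+F/(d\lambda))^d$. Hence $F\lesssim d\log(2/\lambda)$. ∎

## E Algorithm and guarantees

### E.1 Proof of Theorem 1

By Fact A, $\|\hat v_k-v_k\|\le2\sqrt{\ell/T}\le\tau/32$ for all $k$, except with probability $Ke^{-\ell}$.

Let $r^\star<2\rho$ be the least power of two that is at least $\rho$. Generate the randomness for stage $r^\star$ whether or not the algorithm reaches it, and apply Lemma 2 to this stage alone. Except with probability $3e^{-\ell}$, the algorithm stops by stage $r^\star$. We never condition on earlier stages, so reusing the probes is harmless.

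Planning uses neither rewards nor sampler coins. We may therefore condition on all planning data and apply Lemma 3 to the completed stage. Together with (1), it gives

$$|\hat V_k-V_k|\le\tau/32+\tau+5\tau/2<\varepsilon\quad\text{for all }k,$$

except with probability $3Ke^{-\ell}$.

The stages have at most $4r^\star\nu T$ steps in total. The shared batches add $2T$ contexts and $2KT$ queries. Since $\rho\le K$, the bounds on $N$ and $Q$ follow.

The inequality $M\le N$ proves the reward bound when $\beta>1$. It also gives the first entry of the minimum for every $\beta$. Now let $\beta\le1$. By Lemma 3 and the choice of $\lambda$, stage $r$ has

$$\sum_ip_i\lesssim\frac{\beta^2r\ell}{\varepsilon^2}+\min\Big\{\frac{\sqrt{Kr}}\varepsilon,d\Big\}.$$

This includes aborted stages, because the steps they pass to the samplers satisfy the weight bound in (1).

Forced steps occur only if $\lambda<1$. In that case $d/\sqrt\lambda=\sqrt{Kr}/\varepsilon$, so each sampler has $O(\min\{\sqrt{Kr}/\varepsilon,\ d\log(2K/\varepsilon)\})$ of them. By Fact B, the unforced requests over all stages number at most $2J\sum_i p_i+\ell$, except with probability $e^{-\ell}$. Summing over the $O(\log 2K)$ stages gives the reward bound. The total failure probability is at most $8Ke^{-\ell}\le\delta$. ∎

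### E.2 Proof of Proposition 1

For each policy, take $n=\lceil4\ell\nu/\tau^2\rceil$ on-policy features and run the samplers with weights $1/n$ and $\lambda=1$. By Fact A and Lemma 3, the error is at most $\tau+5\tau/2<\varepsilon$, except with probability $4e^{-\ell}$.

Each step requests a reward independently with the same probability $p'\le\min\{1,J(64\beta^2+8/(n\tau))\}$. Thus $Knp'\lesssim\ell^2M_{\rm sep}$.

Split the policies into groups of size $\lfloor1/p'\rfloor$, with one group possibly smaller. Let each group share its $n$ contexts. On each context, couple the members' coins so that their request events are disjoint. This preserves the law seen by each policy and executes at most one action per context.

The procedure uses $Kn$ queries and at most $n+2Knp'$ contexts. By Fact B it uses at most $2Knp'+\ell$ rewards, except with probability $e^{-\ell}$. ∎

### E.3 Proof of Theorem 2

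Fix the features, policies and context distribution of an instance in the class. Let $P_0$ be the law of the transcript when $\theta^\star=0$ and rewards are uniform on $\{\pm\beta/2\}$.

**Lemma 4.** *Suppose $\|\theta\|\le1$ and $v_k^\top\theta>2\varepsilon$ for some $k$. Every correct learner with $\delta\le1/4$ satisfies*

$$I(\theta):=\mathbb E_0\sum_{\text{executed }\phi}\min\{1,(\phi^\top\theta)^2/\beta^2\}\ge1/100.$$

*Proof.* Write $f=\phi^\top\theta$, and call an execution a *hit* if $|f|>\beta/4$. Under $P_\theta$, a hit returns $f$, and any other execution returns $\pm\beta/2$ with mean $f$. This is an admissible reward model for $\theta$. Let $P'$ be the same law, except that hits return uniform $\pm\beta/2$ rewards.

A non-hit contributes $-\frac12\log(1-4f^2/\beta^2)\le3f^2/\beta^2$ to $\mathrm{KL}(P_0\|P')$, and a hit contributes zero. Pinsker's inequality gives $\mathrm{TV}(P_0,P')\le\sqrt{3I/2}$. Coupling until the first hit gives

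$$\mathrm{TV}(P',P_\theta)\le P'(\text{some hit})\le16I+\mathrm{TV}(P_0,P').$$

Correctness forces $\frac12\le\mathrm{TV}(P_0,P_\theta)\le16I+\sqrt{6I}$, which fails for $I<1/100$. ∎

**Part (a).** Take one context, two actions with scalar features $\pm1$, $\theta^\star=1$ and no noise. For $z\in\{\pm1\}^K$, let policy $k$ have mean feature $2\varepsilon z_k$. Then $\Sigma_k=1$ and $\rho^\star\le1$, and a correct learner recovers $z$.

Let $z^k$ be $z$ with coordinate $k$ flipped. Let $p_{z,k}$ be the probability of answering $z^k$ under $z$, so that $\sum_kp_{z,k}\le\delta$. Let $Q_k$ count the queries to policy $k$. The chain rule and data processing give

$$16\varepsilon^2\,\mathbb E_{z^k}Q_k\ge\mathrm{KL}(P_{z^k}\|P_z)\ge\tfrac34\log(1/p_{z,k})-\log2 .$$

Average over $z$ and $k$, and apply Jensen's inequality:

$$16\varepsilon^2Q/K\ge\tfrac34\log(K/\delta)-\log2\ge\tfrac14\log(K/\delta).$$

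For contexts, take one action and $\phi=x\in\{\pm1\}$, with unknown mean $\pm2\varepsilon$. Pinsker's inequality gives $N\ge1/(32\varepsilon^2)$.

**Part (b).** Take one context and $D=K'm$ actions with features $e_1,\dots,e_D$, divided into $K'$ blocks of size $m$. Put $w=\frac12\min\{1,\sqrt{\rho/K'}\}$. Policy $k\le K'$ plays uniformly in block $k$ with probability $w$, and uniformly over all actions otherwise. Coverage holds. The uniform mixture has second moment $I/D$, so

$$\rho^\star\le D\|v_k\|^2=1+w^2(K'-1)\le1+\rho/4\le\rho .$$

First choose

$$K'=\lfloor\min\{K,d,\rho/(36\varepsilon^2)\}\rfloor,\qquad m=\lfloor\min\{w/(3\varepsilon),d/K'\}\rfloor\ge1 .$$

Each $\theta=e_j$ gives some policy a value of at least $w/m\ge3\varepsilon$. Summing Lemma 4 over $j$ yields $M\ge D/100$. If $K'=K$, then $D\gtrsim\min\{\sqrt{K\rho}/\varepsilon,d\}$. Otherwise $D\ge K'\gtrsim\min\{d,\rho/\varepsilon^2\}$.

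Next choose $K'=\lfloor\rho\rfloor$, $m=1$ and $\theta=6\varepsilon e_j$. Summing Lemma 4 gives $36\varepsilon^2M/\beta^2\ge\lfloor\rho\rfloor/100$. The two bounds together prove (b).

**Part (c).** Put

$$m=\lfloor1/(17\varepsilon)\rfloor\ge5,\qquad p=\frac4{\rho m^2},\qquad K'=\min\{K,\lfloor1/(2p)\rfloor\}.$$

Use $K'$ orthogonal copies of $\mathbb R^m$. In copy $k$, let $f_k=\mathbf 1/\sqrt m$ and $g_{k,j}=e_j-\mathbf 1/m$. Then $g_{k,j}\perp f_k$ and $g_{k,i}^\top g_{k,j}=\mathbf 1\{i=j\}-1/m$.

There are $K'$ rare contexts, each of probability $p$. At the $k$th one, every action has feature $f_k$. At the one remaining context, action $(k,j)$ has feature $g_{k,j}+f_k/m$. There, policy $k$ plays uniformly in block $k$ with probability $1/2$, and uniformly over all actions otherwise. These features have norm at most one and span the space, so coverage holds.

Each $v_k$ lies in the span of $f_1,\dots,f_{K'}$ and satisfies

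$$v_k^\top f_k\ge\frac1{4m},\qquad\|v_k\|^2\le\frac2{m^2}+2K'p^2.$$

Every mixture has $\Sigma_\mu\succeq p\sum_kf_kf_k^\top$. Hence $\rho^\star\le\max_k\|v_k\|^2/p\le\rho/2+1\le\rho$.

The parameter $\theta=(g_{k,j}+f_k)/2$ gives policy $k$ a value of at least $1/(8m)>2\varepsilon$. Its mean reward vanishes except at action $(k,j)$ and at the $k$th rare context. The parameter $\theta=f_k$ has mean reward $1/m$ on block $k$, one at the $k$th rare context, and zero elsewhere.

The expected number of rare contexts drawn is at most $K'pN$. Summing Lemma 4 over each of the two families gives

$$\frac{K'm}{100}\le M+mK'pN,\qquad\frac{K'}{100}\le\frac M{m^2\beta^2}+K'pN .$$

If $N>1/(200p)$, then $N\gtrsim\rho/\varepsilon^2$ and we are done. Otherwise $M\ge K'\max\{m,m^2\beta^2\}/200$. If $K'<K$, then $K'\ge1/(4p)$, which would give $M\ge5/(800p)>N$, a contradiction. Hence $K'=K$ and $M\gtrsim M_{\rm sep}$. ∎

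### E.4 Proof of Theorem 3

Choose a prime $q$ between $\frac12\rho^{1/(s^2+2s)}$ and $\rho^{1/(s^2+2s)}$. Put $D=\rho q^{s^2}$ and $p=\varepsilon^2/\rho$. For large $\rho$ we have $D+q\le\rho^2$ and $Dsp\le1$.

**A random instance.** There is one context, and the dimension is $D$. Policy $j\in[D]$ always returns the feature $3\varepsilon e_j$. There are $q$ further target policies, called *helpers*, indexed by $y\in\mathbb F_q$.

Draw $y^\star\in\mathbb F_q$ uniformly. For each coordinate $j$, draw independent uniform polynomials $P_{j,1},\dots,P_{j,s-1}$ over $\mathbb F_q$ of degree less than $s$. Give helper $y$ the $s$ slot values

$$z_{y,j,i}=P_{j,i}(y)\quad(i<s),\qquad z_{y,j,s}=\mathbf 1\{y=y^\star\}-\sum_{i<s}P_{j,i}(y).$$

A query to helper $y$ selects at most one slot, choosing each $(j,i)$ with probability $p$. It returns $e_j$ if the selected slot has a nonzero value, and the zero feature in all other cases.

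Helper $y^\star$ has a nonzero slot for every $j$, so its second moment is at least $pI$. Deploying it alone shows that $\rho^\star\le\max\{9\varepsilon^2/p,\ Ds^2p\}=9\rho$.

**Planning cannot find $y^\star$.** For fixed $j$ and $y^\star$, any $s-1$ distinct slot values are independent and uniform. Indeed, they involve fewer than $s$ helpers, at which the polynomials take independent uniform values, and they omit at least one slot of each helper.

Suppose $T_0<\rho^{1-2/s}/(s\varepsilon^2)$. Since $q^{s+2}\le\rho^{1/s}$, the probability that the $qT_0$ helper queries select some coordinate at least $s$ times is at most

$$D(qT_0sp)^s\le\rho q^{s^2}\big(\rho^{-1/s}q^{-s-1}\big)^s\le1/q .$$

The selections are independent of the instance. Outside this event, the planning data are therefore independent of $y^\star$. The chosen mixture thus satisfies $\mathbb E\hat\mu_{y^\star}\le2/q$.

**The cost of missing it.** Call $j$ *private* if all its polynomials are zero. Such a coordinate has exactly one nonzero slot, which belongs to $y^\star$. The number of private coordinates is binomial with mean $Dq^{-s(s-1)}=\rho q^s$. By Chebyshev's inequality, it is at least $\rho q$ with probability above $1/2$. By Markov's inequality, some fixed instance has at least $\rho q$ private coordinates and also $\mathbb E\hat\mu_{y^\star}\le4/q$.

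On this instance, Lemma 4 with $\theta=e_j$ gives, for each private $j$,

$$\tfrac1{100}\le M\,\mathbb E\big[p\,\hat\mu_{y^\star}+9\varepsilon^2\hat\mu_j\big].$$

Averaging over the private coordinates yields $M\ge\rho q/(1300\varepsilon^2)$.

**Coverage.** Add a second context of probability $\zeta$, at which every policy returns a uniformly random basis vector. This enforces coverage and reveals nothing about the hidden data. For small $\zeta$ we have $\rho^\star\le10\rho$, and the value gaps remain above $2\varepsilon$. The right side of the last display grows by at most $M\zeta$. Letting $\zeta\to0$ gives the same bound on $M$. ∎
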